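# The evaluation complexity of monotone complementarity problems at componentwise relative accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many evaluations of $F$ are needed to pass the test $\|\min(x,F(x))\|_\infty\le\delta$ when each component of $F$ may be changed by a fraction $\varepsilon$ of the terms that make it up. We consider $F(x)=P(x)-Q(x)+(A-A^T)x$, where $P,Q,A$ are nonnegative, $P$ and $-Q$ are monotone, and $P,Q$ have elasticity at most $d$. If a nearly feasible point exists, an interior prediction-correction method needs $\sqrt n/\varepsilon$ evaluations, up to a factor polynomial in $d$ and logarithmic in the other parameters. We prove that $\sqrt n$ is optimal up to logarithms: for $\varepsilon=1/2$, $\delta=1/n$ and $d=O(\log^2n)$, every randomized method needs $\Omega(\sqrt{n/\log n})$ evaluations. For linear programs, with $\delta=1/n$ and any fixed $\varepsilon<1$, $n^{\Omega(1)}$ matrix-vector products are necessary. If the matrix is given explicitly, no NC algorithm attains this accuracy unless all of P can be decided in polylogarithmic space.

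**Keywords:** Nonlinear complementarity problems, prediction-correction methods, componentwise backward error, width independence, lower bounds.

## 1 Introduction

Given a mapping $F$ with values in $\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1}$$
We assume that $F$ is monotone. Many methods for (1) descend from the proximal point algorithm [19] through the logarithmic-quadratic proximal (LQP) method of Auslender, Teboulle and Ben-Tiba [1]. Their prediction-correction versions, such as that of He, Liao and Yuan [8], stay in the open orthant and use only values of $F$.

Bnouhachem, Ou-yassine, Noor and Lakhnati [2] equip such a method with a direction that remembers the preceding one, and stop when
$$\|\min(x,F(x))\|_\infty\le\delta.\tag{2}$$
Their iteration counts hardly depend on $n$ for random problems, and grow about linearly in $\log(1/\delta)$ for a traffic network. Can some choice of directions and step sizes guarantee both properties, without any condition number?

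For (2) itself the answer is no, since dimension-free bounds involve a power of $1/\delta$ [15]. In equilibrium models, however, $F_j$ is a cost minus a benefit, and both are known only to some relative accuracy $\varepsilon$. It is natural to accept $x$ if it passes (2) after errors of this size are allowed in each component. For affine mappings this is the componentwise backward error of Oettli and Prager [17].

Relative accuracy is known to remove condition numbers in important cases.

- Packing and covering linear programs have *width-independent* solvers, which take a number of parallel iterations polynomial in $1/\varepsilon$ and $\log n$. This is due to Luby and Nisan [13], and to Young [22] for mixed packing and covering; see also [14]. Diakonikolas and Kornowski [4] recently obtained the dependence $1/\varepsilon$ for packing and covering, with nearly matching lower bounds.
- For traffic equilibria with separable costs, Fischer, Räcke and Vöcking [6] bound the convergence time in terms of the elasticity of the costs.

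Interior-point methods for monotone complementarity problems [11, 18] also depend only logarithmically on $\delta$. Their bounds carry a factor $\sqrt n$, and each step solves a linear system.

We determine the dependence on $n$ for the class defined in Section 2, which contains linear programming and the traffic model of [2].

1. If a nearly feasible point exists, then $\sqrt n/\varepsilon$ evaluations suffice, up to logarithms and powers of the elasticity bound $d$. No linear system is solved (Theorem 1).
2. The factor $\sqrt n$ is optimal up to logarithms when $d=O(\log^2n)$, $\varepsilon=1/2$ and $\delta=1/n$. This holds for all randomized methods, even if they receive derivatives (Theorem 2).
3. Linear inequalities with a 0/1 solution require $n^{\Omega(1)}$ matrix-vector products, for $\delta=1/n$ and every fixed $\varepsilon<1$. Thus width independence does not extend to general linear programs (Theorem 3).
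4. At the same accuracy, access to the entries does not give a polylogarithmic-time parallel algorithm with polynomial work, unless P is contained in polylogarithmic space (Theorem 4).

The lower bounds place no restriction on directions, step sizes or memory, so they cover the method of [2] and all its variants. For linear programs a gap remains between the exponent $1/2$ and our lower exponent, which tends to $1/8$ as $\varepsilon\to0$. We make no claim about practical efficiency.

Several ingredients come from earlier work. Theorem 1 uses short-step path following [11]. Theorem 2 smooths a function of Nemirovski's type, as in [7], but with multiplicative noise. Theorem 3 uses pointer chasing [16], the interval halving of Savitch [20], and Gaussian likelihood ratios in the spirit of [21]. Theorem 4 borrows the idea of following a computation through random values of its low-degree extension from Kalai, Raz and Rothblum [10]; Kalai, Raz and Regev [9] applied that work to linear programming. The classical P-hardness proof for linear programming [5] does not apply here, because a relative error in each constraint is amplified at every gate. The main task in Theorems 3 and 4 is to prevent this amplification.

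## 2 Preliminaries

Products, quotients, powers and inequalities of vectors are componentwise, and $\mathbf 1$ is the vector of ones. For $x,y>0$ put $\rho(x,y)=\|\log x-\log y\|_\infty$.

**Definition 1.** A $C^1$ mapping $P:\mathbb R^n_{++}\to\mathbb R^n_+$ has *elasticity at most $d$* if $\sum_i x_i|\partial_iP_j(x)|\le dP_j(x)$ for all $x$ and $j$.

Integrating along a segment in logarithmic coordinates gives
$$P(y)\le e^{d\rho(x,y)}P(x).\tag{3}$$

**Definition 2.** For $d\ge1$, the class $\mathcal F_d$ consists of the mappings $F=F^+-F^-$ with
$$F^+(x)=P(x)+Ax,\qquad F^-(x)=Q(x)+A^Tx,$$
where $A$ is a nonnegative matrix, $P$ and $Q$ have elasticity at most $d$, and $P$ and $-Q$ are monotone. An *evaluation* at $x$ returns $P(x),Q(x),Ax$ and $A^Tx$.

Every such $F$ is monotone. We count evaluations and assume exact arithmetic, except in Theorem 4.

**Remark 1.** A mapping $Mx+b$ with $M^T=-M$ belongs to $\mathcal F_1$: take $A=\max(M,0)$, $P=\max(b,0)$ and $Q=\max(-b,0)$. This covers the optimality conditions of all linear programs.

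The traffic model of [2] belongs to $\mathcal F_4$. There the component of a path is $\theta+m\log f-q$, where $\theta$ is a sum of quartic link costs, $f$ is the total flow of the path's origin-destination pair, and $m,q>0$. Take $P=\theta+m\log(1+f)$ and $Q=q+m\log(1+1/f)$.

**Definition 3.** Let $0<\varepsilon<1$ and $0<\delta\le1$. A point $x>0$ (or $x\ge0$, if $F$ is affine) is an *$(\varepsilon,\delta)$-solution* if
$$\|\min(x,F(x)+e)\|_\infty\le\delta\quad\text{for some }e\text{ with }|e|\le\varepsilon\,(F^+(x)+F^-(x)).$$

Put $\Gamma=(1+\varepsilon)/(1-\varepsilon)$. The following is immediate from the definition.

**Lemma 1.** *An $(\varepsilon,\delta)$-solution satisfies $F^-_j(x)\le\Gamma(F^+_j(x)+\delta)$ for every $j$. If $x_j>\delta$, it also satisfies $F^+_j(x)\le\Gamma(F^-_j(x)+\delta)$.*

The upper bound uses the following assumption, in which $R\ge2$ is known and $x^\circ$ need not be.

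**Assumption A.** $F^+(\mathbf 1)+F^-(\mathbf 1)\le R\mathbf 1$, and some $x^\circ\in[1/R,R]^n$ satisfies $\sum_j\max(-F_j(x^\circ),0)\le\delta/4$.

The next lemma shows that a small relative change makes $F$ strongly monotone in a diagonal metric that can be evaluated. For $0<\eta\le1/2$ put $u=x^{1+\eta}$, $v=x^{1-\eta}$ and
$$\Phi=P(u)+Av,\qquad \Psi=Q(v)+A^Tu,$$
$$G^+=(1+\eta)x^\eta\Phi,\qquad G^-=(1-\eta)x^{-\eta}\Psi,\qquad G=G^+-G^-.$$
Two evaluations give $G^\pm(x)$.

**Lemma 2.** *Let $F\in\mathcal F_d$.*

*(a) $G^+$ and $G^-$ have elasticity at most $2d$.*

*(b) $h^T\nabla G(x)h\ge\eta\sum_j(G_j^+(x)+G_j^-(x))h_j^2/x_j$ for all $h$.*

*(c) If $\rho(x,\mathbf 1)\le W$ and $W\ge2$, then $G^\pm(x)$ is within a factor $e^{3d\eta W}$ of $F^\pm(x)$.*

**Proof:** (a) The elasticity is at most $\eta+(1+\eta)d\le2d$.

(b) Let $U=\operatorname{diag}((1+\eta)x^\eta)$ and $V=\operatorname{diag}((1-\eta)x^{-\eta})$. Then
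$$\nabla G=\eta\operatorname{diag}\Big(\frac{G^++G^-}{x}\Big)+U\nabla P(u)U-V\nabla Q(v)V+(UAV-VA^TU).$$
The second and third terms, with their signs, have nonnegative quadratic forms. The last is skew-symmetric.

(c) We have $\rho(u,x),\rho(v,x)\le\eta W$ and $|\log(1\pm\eta)|\le2\eta$. By (3), the logarithm of the factor is at most $\eta(2+W+dW)\le3d\eta W$. ∎

## 3 Iterative method and convergence results

Set
$$B=\frac{64nR^{5d}}{\delta},\qquad W=7\log B,\qquad\tau=\frac{\delta}{2B^{4d}},\qquad\eta=\frac{\varepsilon}{12dW},$$
$$r=\frac1{16d},\qquad\theta=\frac r{4\sqrt n},\qquad\zeta=\frac{\varepsilon r}2,\qquad\kappa=\frac{r\eta}2.$$
For $\mu>0$ define
$$H_\mu^+=G^++\tau x^{4d},\qquad H^-_\mu=G^-+\mu x^{-1},\qquad H_\mu=H^+_\mu-H^-_\mu.$$
Both $H_\mu^\pm$ have elasticity at most $4d$, and Lemma 2(b) remains true with $H_\mu$ in place of $G$. The method follows the zeros of $H_\mu$. Below, $\Pi_Z$ denotes componentwise clipping to a box $Z$.

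**Step 0.** Let $x^0=B^3\mathbf 1$, $\mu_0=\tau B^{3(4d+1)}$ and $k=0$.

**Step 1.** If $\mu_k\le\delta^2/4$, stop. Otherwise set $\mu=\mu_{k+1}=(1-\theta)\mu_k$, $z=x^k$ and
$$\omega=H^+_\mu(x^k)+H^-_\mu(x^k),\qquad Z=\{x:\rho(x,x^k)\le r\},$$
$$\Omega=\frac{\omega^Tx^k}\mu,\qquad\ell=\Big\lceil\log_2\frac{8\sqrt\Omega}{\kappa\zeta}\Big\rceil.$$

**Step 2** (prediction). Starting from $y=z$, apply $\ell$ times the update
$$y\leftarrow\Pi_Z\big[z-r\,x^kH_\mu(y)/\omega\big].$$

**Step 3** (correction). Set $z=y$. Return to Step 2 until it has been executed $\lceil\ell/\kappa\rceil$ times for this $k$.

**Step 4.** Set $x^{k+1}=z$ and $k:=k+1$, and go to Step 1.

In the next three lemmas, $F\in\mathcal F_d$ satisfies Assumption A.

**Lemma 3.** *For $\delta^2/8\le\mu\le\mu_0$, the mapping $H_\mu$ has a unique zero $x(\mu)$. It satisfies $\rho(x(\mu),\mathbf 1)\le W$ and $\|x(\mu)\|_\infty\le8nB^3$. If $\mu\le1$, then $\|x(\mu)\|_\infty<B$.*

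**Proof:** Let $x>0$ and $t=\|x\|_\infty$, and mark values at $x^\circ$ with a circle. Since $u_j$ is convex and $v_j$ is concave in $x_j$, and $P,-Q$ are monotone,
$$\begin{aligned}G(x)^T(x-x^\circ)&\ge\Phi^T(u-u^\circ)-\Psi^T(v-v^\circ)\\&\ge(\Phi^\circ)^T(u-u^\circ)-(\Psi^\circ)^T(v-v^\circ).\end{aligned}$$
By (3),
$$\Phi^\circ\ge R^{-\eta d}F^+(x^\circ),\qquad\Psi^\circ\le R^{\eta d}F^-(x^\circ),\qquad\Phi^\circ,\Psi^\circ\le R^{3d}\mathbf 1.$$
Hence $\Phi_j^\circ u_j-\Psi_j^\circ v_j$ is at least $F_j(x^\circ)x_j$ when $x_j\ge R^d$, and at least $-R^{4d}$ otherwise. Also $(\Phi^\circ)^Tu^\circ\le nR^{5d}$. Therefore
$$G(x)^T(x-x^\circ)\ge-\delta t/4-2nR^{5d}.$$
Each term $\tau x_j^{4d}(x_j-x_j^\circ)$ is at least $-\tau R^{4d+1}\ge-1$. So the inequality $H_\mu(x)^T(x-x^\circ)\le0$ implies
$$\tau t^{4d}(t-R)_++\mu\sum_j\frac{x_j^\circ}{x_j}\le\frac{\delta t}4+\frac{\delta B}{16}+n(\mu-1).\tag{4}$$

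If $t\ge B$, then $\delta\le2\tau t^{4d}$ and $t-R\ge3t/4$, so (4) gives $\tau t^{4d+1}\le8n(\mu-1)$. This is impossible for $\mu\le1$, and it gives $t\le8nB^3\le B^4$ for $\mu\le\mu_0$. Inequality (4) then yields $1/x_j\le R(8B^4/\delta^2+n)\le B^7$.

The variational inequality for $H_\mu$ on the box $\rho(x,\mathbf 1)\le W+1$ has a solution, and this solution satisfies $H_\mu(x)^T(x-x^\circ)\le0$. By the bounds above it is interior, so it is a zero. Uniqueness follows from strict monotonicity. ∎

**Lemma 4.** *We have $\rho(x^0,x(\mu_0))\le r/2$ and $\rho(x(\mu_k),x(\mu_{k+1}))\le r/2$.*

**Proof:** For $s>0$ let $N(s)^2=\sum_j(s_j-1)^2/s_j$. Then $\|\log s\|_\infty\le N(s)$. We apply the monotonicity of $G+\tau x^{4d}$ twice.

For $s=x(\mu_{k+1})/x(\mu_k)$ it gives
$$(1-\theta)N(s)^2\le\theta\sum_j(1-s_j)\le\theta\sqrt n\,N(s).$$
Hence $N(s)\le2\theta\sqrt n=r/2$.

For $s=x(\mu_0)/x^0$ it gives $\mu_0N(s)^2\le-B^3G(x^0)^T(s-\mathbf 1)$, because $H_{\mu_0}(x^0)=G(x^0)$. Here $|s_j-1|\le8n$ by Lemma 3, and $\|G(x^0)\|_\infty\le2RB^{6d}$ by Lemma 2(a). Thus
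$$N(s)^2\le\frac{32n^2R}{\delta B^{2d}}\le\frac{R^{-9d}}{128}\le\frac{r^2}4.\qquad∎$$

**Lemma 5.** *If $x^*=x(\mu_{k+1})$ lies in $Z$, then $\rho(x^{k+1},x^*)\le\zeta$.*

**Proof:** Put $|h|_*=\max_j|h_j|/x_j^k$ and $\|h\|_\omega^2=\sum_j\omega_jh_j^2/x_j^k$. Since $\omega_jx_j^k\ge\mu$,
$$\sqrt\mu\,|h|_*\le\|h\|_\omega\le\sqrt{\mu\Omega}\,|h|_*.\tag{5}$$
As $e^{(4d+1)r}<2$, the elasticity bound and Lemma 2(b) give, for $y,y'\in Z$,
$$|H_\mu(y)-H_\mu(y')|\le8d\,|y-y'|_*\,\omega,$$
$$(H_\mu(y)-H_\mu(y'))^T(y-y')\ge\tfrac\eta2\|y-y'\|^2_\omega.$$
By the first inequality, the update in Step 2 is a $1/2$-contraction of $Z$ in $|\cdot|_*$. The diameter of $Z$ in this norm is at most one, so Step 2 ends within $2^{-\ell}$ of the fixed point $\bar z$.

The projection inequality and the second inequality give
$$\langle\bar z-z,\bar z-x^*\rangle_\omega\le-rH_\mu(\bar z)^T(\bar z-x^*)\le-\kappa\|\bar z-x^*\|_\omega^2.$$
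So $\|\bar z-x^*\|_\omega\le\|z-x^*\|_\omega/(1+\kappa)$. Summing the errors over the $\lceil\ell/\kappa\rceil$ passes and using (5), we get
$$|x^{k+1}-x^*|_*\le\sqrt\Omega\,\big((1+\kappa)^{-\ell/\kappa}+2^{1-\ell}/\kappa\big)\le3\sqrt\Omega\,2^{-\ell}/\kappa\le\zeta/2.$$
On $Z$ we have $\rho(y,y')\le2|y-y'|_*$, which proves the claim. ∎

**Theorem 1.** *Let $F\in\mathcal F_d$ satisfy Assumption A, and put $\Lambda=\log(nRd/(\varepsilon\delta))$. The method returns an $(\varepsilon,\delta)$-solution after*
$$O\big(\sqrt n\,\varepsilon^{-1}d^{10}\Lambda^4\big)$$
*evaluations.*

**Proof:** Since $\zeta\le r/2$, Lemmas 4 and 5 give $\rho(x^k,x(\mu_k))\le\zeta$ for all $k\ge1$, by induction. At termination put $x=x^k$ and $\hat x=x(\mu_k)$.

By Lemma 2(c) and (3), $G^\pm(\hat x)$ is within a factor $e^{\varepsilon/4+d\zeta}\le e^{\varepsilon/2}$ of $F^\pm(x)$. Therefore $e=G(\hat x)-F(x)$ is admissible in Definition 3, and
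$$F(x)+e=\mu_k\hat x^{-1}-\tau\hat x^{4d}.$$
Each component is at least $-\delta/2$, because $\|\hat x\|_\infty<B$. If $x_j>\delta$, then $\hat x_j\ge\delta/2$, and the $j$th component is at most $\delta/2$. So $x$ is an $(\varepsilon,\delta)$-solution.

We have $W=O(d\Lambda)$, and there are $O(\sqrt n\,d^2W)$ values of $k$. Lemma 3 and (3) give $\log\Omega=O(dW)$, so $\ell=O(d^2\Lambda)$. Each value of $k$ costs $O(\ell^2/\kappa)=O(\ell^2d^2W/\varepsilon)$ evaluations. Multiplying these bounds proves the claim. ∎

## 4 Lower bounds

In this section $\delta=1/n$. In Theorems 2 and 3, a method may be randomized and may do unlimited computation between evaluations.

### 4.1 The factor $\sqrt n$ is necessary

**Theorem 2.** *Let $n$ be large, $k=\lceil\log_2n\rceil$ and $T=\lfloor\sqrt{n/(2000k)}\rfloor$. For every method that makes fewer than $T$ evaluations, there is a mapping $F\in\mathcal F_{19k^2}$ on which it finds a $(1/2,1/n)$-solution with probability at most $n^{-1/2}$. This mapping is the gradient of a convex function and satisfies Assumption A with $R=2$. The bound holds even if an evaluation returns the germ of $F$ at the point.*

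For these parameters, Theorem 1 gives $\sqrt n\,(\log n)^{O(1)}$ evaluations.

Choose disjoint $k$-element sets $J_1,\dots,J_T\subset\{1,\dots,n\}$. Let $J$ be their union, and put $t_j=t$ for $j\in J_t$. Let $m=3k$, and let the $\xi_j$ be independent random variables on $[0,1]$ with $\Pr(\xi_j>s)=(1-s^k)^m$. Define
$$c(x)=\frac4n\sum_jx_j,\qquad g(x)=\mathbb E\min_{j\in J}\big(t_jc(x)+\xi_jx_j\big),$$
and take
$$P=\mathbf 1,\qquad Q=\nabla g/g,\qquad A=0.$$
The function $g$ is concave, nondecreasing and homogeneous of degree one. So $F$ is the gradient of the convex function $\sum_jx_j-\log g$, and $x^TQ(x)=1$. In particular $Q(\mathbf 1)\le\mathbf 1$, which gives Assumption A with $x^\circ=\mathbf 1$ and $R=2$.

**Lemma 6.** *$Q$ is $C^1$ and has elasticity at most $19k^2$.*

**Proof:** For $i\in\{0,1\}$ let $p^i_j=\mathbb E[\xi_j^i;\ j\text{ attains the minimum}]$, with $p_j^i=0$ for $j\notin J$. Ties have probability zero, so
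$$\partial_jg=p_j^1+\frac4n\sum_{l\in J}t_lp_l^0\ \ge\ \frac4n.\tag{6}$$
The $p_j^i$ depend only on $z=x/c(x)$. For $j\in J$, conditioning on $y=\xi_jz_j$ gives $p_j^i=\int_0^\infty I\,dy$, where
$$I=mk\,y^{i+k-1}z_j^{-i-k}(1-b_j)^{m-1}\prod_{l\in J\setminus\{j\}}(1-b_l)^m,$$
$$b_l=\min\big\{1,\big((y+t_j-t_l)_+/z_l\big)^k\big\}.$$
The integrand is $C^1$ in $z$. Let $\pi=\prod_{l\in J}(1-b_l)$. Its derivatives vanish where $\pi=0$, and elsewhere
$$\sum_l\Big|\frac{\partial I}{\partial\log z_l}\Big|\le mkI\Big(1+\sum_l\frac{b_l}{1-b_l}\Big)\le\frac{mkI}\pi.$$
If $\pi\ge1/2$, then $I/\pi\le2I$. If $0<\pi<1/2$, then $y\le z_j$ and $I/\pi\le mk\,y^{k-1}z_j^{-k}2^{2-m}$. Integration gives
$$\sum_l\big|\partial p_j^i/\partial\log z_l\big|\le mk\,(2p_j^i+4mn^{-3}).$$
In (6), the additive terms contribute at most $4m^2k(1+4T)n^{-3}\le mk\,\partial_jg$. So $\nabla g$ has elasticity at most $3mk=9k^2$ as a function of $z$. Finally, $z$ has elasticity at most $2$ in $x$, and $g$ has elasticity $1$. ∎

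**Proof of Theorem 2:** Let $x$ be a $(1/2,1/n)$-solution. Lemma 1 with $\Gamma=3$ gives $Q_j\le4$ for all $j$, and $Q_j\ge1/6$ when $x_j>1/n$. Since $x^TQ(x)=1$, it follows that $\sum_jx_j\le7$.

Let $x^*$ equal $1/(Tk)$ on $J$ and zero elsewhere. We have $\Pr(\min_j\xi_j\le1/4)\le nm4^{-k}\le1/2$, so $g(x^*)\ge1/(8Tk)$. Concavity and homogeneity give $g(x^*)\le\nabla g(x)^Tx^*\le4g(x)$. Hence
$$g(x)\ge\frac1{32Tk}>\frac{56T}n\ge(T+1)c(x).\tag{7}$$

Say that $J_t$ *blocks* a point $x$ if $x_j<c(x)$ for some $j\in J_t$. By (7), no $J_t$ blocks a $(1/2,1/n)$-solution. Moreover, if $J_t$ blocks $x$, then no index in a later set can attain the minimum near $x$. So $g$ coincides near $x$ with the function $g_t$ defined from $J_1,\dots,J_t$ alone.

Choose the sets uniformly at random. We may assume that the method evaluates at $x^1,\dots,x^{T-1}$ and outputs $x^T$. Consider the run in which evaluation $t$ is answered using $g_t$. In this run, $x^t$ depends only on the method's randomness and on $J_1,\dots,J_{t-1}$.

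At most $n/4$ coordinates of $x^t$ reach $c(x^t)$, and $J_t$ is drawn from at least $n/2$ unused indices. So $J_t$ blocks $x^t$ except with probability at most $2^{-k}$. With probability at least $1-T2^{-k}\ge1-n^{-1/2}$, this happens for every $t$. The run is then the true run, and its output is not a solution. Averaging over the sets finishes the proof. ∎

### 4.2 Linear programs

A system $Cx\le h$, $x\ge0$, corresponds to the skew-symmetric complementarity problem
$$F(x,p)=(C^Tp,\ h-Cx),\tag{8}$$
whose dimension $n$ is the number of variables plus the number of inequalities. Any feasible $x$ gives the solution $(x,0)$.

Write each inequality with nonnegative coefficients and with no variable or constant on both sides. By Lemma 1, the $x$-part of an $(\varepsilon,\delta)$-solution satisfies
$$\text{left side}\le\Gamma\,(\text{right side}+\delta)\tag{9}$$
in every inequality. We use no other property of the output.

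**Theorem 3.** *Fix $0<\varepsilon<1$. For infinitely many $n$, every method that finds an $(\varepsilon,1/n)$-solution with probability at least $1/2$ on all problems (8) of dimension $n$ that have a 0/1 solution needs*
$$\Omega\big(n^{1/(8+7\log_2\Gamma)}\big)$$
*evaluations. This holds even if all nonzero data have absolute value in $[1,3]$, and evaluations are allowed at arbitrary real vectors.*

These problems satisfy Assumption A with $R=12n^3$, by adding $\mathbf 1/R$ to the solution. So Theorem 1 solves them with $O(\varepsilon^{-1}\sqrt n\log^4n)$ evaluations.

Let $T=2^m$, and let $q$ be a prime between $68\Gamma^3(2\Gamma)^m$ and twice that number. Let $\mathcal A$ be the set of the $q^5$ polynomials of degree at most four over $\mathbb F_q$. Two distinct elements of $\mathcal A$ agree at no more than four points.

An instance is given by a hidden sequence $a_0=0,a_1,\dots,a_T\in\mathcal A$ and by matrices $K_0,\dots,K_{T-1}$ indexed by $\mathcal A\times\mathcal A$. All entries of $K_t$ lie in $[1,3]$, except that
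$$K_t(a_{t+1},a_t)=0.$$

The variables are $x_t(a)$, for $0\le t\le T$ and $a\in\mathcal A$, and $y^\sigma_{ik}(\alpha,\beta)$, for $\sigma,\alpha,\beta\in\mathbb F_q$ and dyadic intervals $[i,k]\subset[0,T]$ of integer length. The inequalities, for all values of the free indices, are
$$\sum_ax_t(a)\le1,\tag{10}$$
$$y^\sigma_{t,t+1}(\alpha,b(\sigma))\le\sum_{a:\,a(\sigma)=\alpha}K_t(b,a)\,x_t(a)\qquad(b\in\mathcal A),\tag{11}$$
$$y^\sigma_{ik}(\alpha,\gamma)\le y^\sigma_{ij}(\alpha,\beta)+y^\sigma_{jk}(\beta,\gamma)\qquad\big(k-i\ge2,\ j=\tfrac{i+k}2\big),\tag{12}$$
$$1\le y^\sigma_{0T}(0,\beta)+\sum_{a:\,a(\sigma)=\beta}x_T(a).\tag{13}$$
The dimension is $n=\Theta(Tq^7)=\Theta(T^{8+7\log_2\Gamma})$, and $\delta\le1/q$.

The variable $y^\sigma_{ik}(\alpha,\beta)$ represents the event that $\alpha$ is the correct value of $a_i(\sigma)$ while $\beta$ is a wrong value of $a_k(\sigma)$. By (12), a relative error is compounded only $m$ times along the $T$ steps of the sequence.

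**Lemma 7.** *The system (10)–(13) has a 0/1 solution. Every nonnegative point satisfying (9) has*
$$\sum_ax_T(a)\le2\Gamma,\qquad x_T(a_T)\ge\frac1{2\Gamma}.\tag{14}$$

**Proof:** Let $x_t$ be the indicator of $a_t$. Let $y^\sigma_{ik}(\alpha,\beta)$ be $1$ if $\alpha=a_i(\sigma)$ and $\beta\ne a_k(\sigma)$, and $0$ otherwise. If the left side of (11) is $1$, then $b\ne a_{t+1}$, so the right side is at least $1$. If the left side of (12) is $1$, then one term on the right is $1$, according to whether $\beta=a_j(\sigma)$ or not. Inequalities (10) and (13) are clear.

Now assume (9). Then $\sum_ax_t(a)\le2\Gamma$ for each $t$. Put
$$D_{ik}=\Gamma\delta+\frac1q\sum_\sigma y^\sigma_{ik}(a_i(\sigma),a_k(\sigma)).$$
Use (11) with $\alpha=a_t(\sigma)$ and $b=a_{t+1}$, and average over $\sigma$. The term $a=a_t$ vanishes, and every other $a$ occurs for at most four values of $\sigma$. Hence
$$D_{t,t+1}\le2\Gamma\delta+\Gamma\cdot3\cdot\frac4q\cdot2\Gamma\le\frac{26\Gamma^2}q.$$
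By (12), $D_{ik}\le\Gamma(D_{ij}+D_{jk})$. Thus $D_{0T}\le26\Gamma^2(2\Gamma)^m/q$.

Finally, use (13) with $\beta=a_T(\sigma)$ and average:
$$\frac1\Gamma\le D_{0T}+x_T(a_T)+\frac{8\Gamma}q\le x_T(a_T)+\frac{34\Gamma^2(2\Gamma)^m}q.$$
The choice of $q$ gives (14). ∎

**Proof of Theorem 3:** We show that $T-2$ evaluations do not suffice for large $m$.

*The random instance.* Choose $a_1,\dots,a_T$ independently and uniformly. Put $L=10\sqrt{\log q}$ and $K_t=2Z_t/L$. The entries of the matrices $Z_t$ are independent $N(L,1)$ variables, except for the zero in position $e_t=(a_{t+1},a_t)$. The instance is valid except with probability $2Tq^{10}e^{-L^2/8}=o(1)$. On invalid instances we answer by the same linear formulas.

The matrices occur only in (11). So an evaluation reveals at most $q^7+q^5$ linear functionals of each $Z_t$, viewed as a vector with $q^{10}$ entries.

*Additional information.* At the start we tell the method $a_1$ and $Z_0$. After it has chosen its $i$th point, we tell it $a_{i+1}$ and all of $Z_i$, together with the requested functionals of each $Z_t$ with $t>i$. This determines the answer to the evaluation.

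By Gram–Schmidt and padding, we may assume that each round measures exactly $2q^7$ new orthonormal directions of each undisclosed $Z_t$. Let $V_t$ have as columns the directions measured in rounds $1,\dots,t-1$. Put
$$s_t=V_t^T(Z_t-L\mathbf 1).$$
Let $v_t$ be the row of $V_t$ indexed by $e_t$, written as a column, and put $\lambda_t=\|v_t\|^2$ and $w_t=v_t^Ts_t$.

*A reference experiment.* Compare this with an experiment in which every entry of $s_t$ is a fresh standard normal variable. When $Z_t$ is disclosed, it is drawn from the same conditional law, given $e_t$ and its measurements, as in the real experiment. If $\lambda_t=1$, it is set by any fixed rule.

In the reference experiment, $(V_t,s_t)$ is independent of $e_t$, because the first $t-1$ points are chosen before $a_t$ is disclosed. Since $e_t$ is uniform for $t\ge1$,
$$\mathbb E\lambda_t\le\bar\lambda,\qquad\mathbb Ew_t^2\le\bar\lambda,\qquad\text{where }\bar\lambda=\frac{2Tq^7}{q^{10}}.\tag{15}$$
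Also, the output after $T-2$ rounds is independent of $a_T$. At most $4\Gamma^2$ values of $a_T$ are compatible with (14) for a given output. So in the reference experiment, (14) has probability at most $4\Gamma^2/q^5$.

*The likelihood ratio.* For fixed directions, the real law of $s_t$ given $e_t$ is $N(-Lv_t,I-v_tv_t^T)$. Each adaptive direction is determined by the earlier history, so multiplying the successive conditional densities gives the same formula, evaluated at the realized directions. The disclosures have the same conditional laws in both experiments.

Hence, where all $\lambda_t<1$, the ratio of the real density to the reference density is $\prod_{t=1}^{T-1}\mathcal L_t$, with
$$\log\mathcal L_t=-\tfrac12\log(1-\lambda_t)-Lw_t-\tfrac12L^2\lambda_t-\frac{(w_t+L\lambda_t)^2}{2(1-\lambda_t)}.$$
For $\lambda_t\le1/2$ this is at least $-L|w_t|-2w_t^2-2L^2\lambda_t$. By (15), the reference probability that some $\lambda_t$ exceeds $1/2$ is at most $2T\bar\lambda$.

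Using $e^{-s}\ge1-s$ and (15), the real probability that (14) fails is therefore at least
$$1-\frac{4\Gamma^2}{q^5}-T\big(L\bar\lambda^{1/2}+(4+2L^2)\bar\lambda\big).$$
This tends to $1$, since $T/q\le T^{-\log_2\Gamma}$ and $L=O(\sqrt{\log T})$. By Lemma 7, there is a valid instance on which the method succeeds with probability $o(1)$. ∎

### 4.3 Explicitly given matrices

Theorem 3 hides the matrix. The same mechanism gives a conditional lower bound when the matrix is known. Recall that NC consists of the problems solved by uniform circuits of polynomial size and polylogarithmic depth. We use two standard facts: circuit evaluation is P-complete under logspace reductions [12], and NC computations can be carried out in polylogarithmic space [3].

**Theorem 4.** *Fix a rational $0<\varepsilon<1$. Suppose that an NC algorithm finds an $(\varepsilon,1/n)$-solution of every problem (8) that has data in $\{0,\pm1\}$ and a 0/1 solution. Then every problem in P can be decided in polylogarithmic space.*

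**Proof:** Take a Boolean circuit with at most $T=2^m$ gates of fan-in two, with its inputs written as constant gates. Pad it to $T$ gates. Let $X_0=0\in\{0,1\}^T$, and obtain $X_{t+1}$ from $X_t$ by updating all gates at once. Adding ignored arguments if necessary, each bit of $X_{t+1}$ is a function of two distinct bits of $X_t$. The vector $X_T$ lists the true values of the gates.

*Values and claims.* Take a prime $q>(2\Gamma)^{3m+4}$ with $O(m)$ bits, and a complete binary tree whose leaves are the gates. For $\sigma\in\mathbb F_q^m$, assign a value to each position $(t,v)$, where $0\le t\le T$ and $v$ is a node. A leaf $i$ has value $X_t(i)$. A node $v$ of height $l$, whose children $v_0,v_1$ have values $\beta_0,\beta_1$, has value $\beta_0+\sigma_l\beta_1$. The values of these children depend only on $\sigma_{<l}=(\sigma_1,\dots,\sigma_{l-1})$.

A *claim* is a triple $(t,v,\alpha)$ with $\alpha\in\mathbb F_q$. It is true for $\sigma$ if $(t,v)$ has value $\alpha$.

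*The system.* Introduce variables $y^\sigma(E,E')$ for distinct claims $E,E'$, and variables $x_{t,v}^{\sigma_{<l}}(\beta_0,\beta_1)$ for internal nodes $v$ of height $l$. Impose the following inequalities for all $\sigma$.

(a) $\sum_{\beta_0,\beta_1}x_{t,v}^{\sigma_{<l}}(\beta_0,\beta_1)\le1$.

(b) For $i\in\{0,1\}$,
$$y^\sigma\big((t,v,\alpha),(t,v_i,\beta)\big)\le\sum_{\beta_0+\sigma_l\beta_1=\alpha,\ \beta_i\ne\beta}x_{t,v}^{\sigma_{<l}}(\beta_0,\beta_1).$$

(c) $y^\sigma(E,E'')\le y^\sigma(E,E')+y^\sigma(E',E'')$ for distinct claims $E,E',E''$.

(d) $y^\sigma(E,E')\le y^\sigma(E,E_0)+y^\sigma(E,E_1)$ whenever $E'$ follows from $E_0$ and $E_1$ by one gate update or one step of the tree, and $E$ differs from these three claims.

(e) $1\le y^\sigma\big((0,\text{root},0),(T,\text{output gate},0)\big)$.

The system has dimension $n=2^{O(m^2)}$, with $n\ge q$, and can be written down in space $O(m^2)$.

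*If the circuit outputs 1,* let each $x_{t,v}^{\sigma_{<l}}$ be the indicator of the true values of the two children. Let $y^\sigma(E,E')$ indicate that $E$ is true and $E'$ is false. This is a 0/1 solution.

*If the circuit outputs 0,* suppose that a nonnegative point satisfies (9). For two distinct positions, let $D$ be $\Gamma\delta$ plus the average over $\sigma$ of $y^\sigma$ at their true claims.

Fix $\sigma_{<l}$. A wrong pair $(\beta_0,\beta_1)$ gives the true value of the parent for at most one $\sigma_l$. Hence (a) and (b) give $D\le4\Gamma^2/q$ from any parent to either child.

Each use of (c) or (d) bounds one value of $D$ by $\Gamma$ times the sum of two others. It therefore multiplies the current bound by at most $2\Gamma$. We apply them in the following order.

1. At most $m$ uses of (c) bound $D$ from the root at time $t$ to every leaf at time $t$.
2. One use of (d) extends the bound to every leaf at time $t+1$.
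3. Another $m$ uses of (d) extend it to the root at time $t+1$.
4. Interval halving, with $m$ uses of (c), bounds $D$ from the root at time $0$ to the root at time $T$.
5. One more use of (c) reaches the output gate at time $T$.

Both claims in (e) are true. Averaging (e) over $\sigma$ gives
$$1\le\Gamma\,(2\Gamma)^{3m+1}\,\frac{4\Gamma^2}q<1,$$
a contradiction.

Thus we can evaluate the circuit by running the assumed algorithm and checking whether its output is nonnegative and satisfies (9). This takes space polynomial in $\log n=O(m^2)$, which is polylogarithmic in the size of the circuit. ∎
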